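\documentclass[10pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\He}{{\rm He}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\ep}{\varepsilon}

\title{Beyond the sinc kernel: exact minimax risks for\\ smooth distributions with light tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We find the largest improvement over the empirical distribution function that any estimator can guarantee, and the minimax risk of density estimation, both with exact asymptotic constants, for normal mixtures and for the classes in Hardy's uncertainty principle. The sinc kernel is optimal for mixtures when the mixing tails may be heavier than normal. For normal tails every kernel estimator loses a constant factor, and for lighter mixing tails it loses an unbounded factor. The optimal constants can be attained without knowing the tails.
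\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be a sample from a distribution function $F$ with density $f$ and finite mean. Since \citet{Nad64}, the standard way of improving on the empirical distribution function $F_n$ has been to convolve it with a rescaled kernel $h^{-1}k(\cdot/h)$. Writing $\varphi_g(t)=\int e^{itx}g(x)dx$, this amounts to estimating $\varphi_f(t)$ by
$$\varphi_k(ht)\varphi_n(t),\qquad \varphi_n(t)=n^{-1}\sum_{j=1}^ne^{itX_j},$$
and the same is true of the kernel density estimator. The sinc kernel $k(x)=\sin(x)/(\pi x)$ keeps the frequencies below $1/h$ and discards all the others.

For very smooth distributions there is much evidence that nothing better can be done. When $\varphi_f$ decays exponentially, the sinc kernel is asymptotically as good as the ideal kernel of \citet{WL63}; see \citet{Dav77}, and also \citet{Abd93}, \citet{GHU07} and \citet{BP09}. Estimators of this type are asymptotically minimax, constant included, for band-limited densities \citep{IK83} and for classes defined by exponential or faster decay of $\varphi_f$ \citep{GL96b,Sch96,Efr08}. The second-order minimax theory for distribution functions is due to \citet{GL96a,GL96b}.

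\citet{CMT14} measured what the sinc kernel gains over $F_n$, whose mean integrated squared error (MISE) is $\psi(F)/n$, with $\psi(F)=\int F(1-F)$. They showed that if $\varphi_f$ vanishes outside $[-D,D]$, then the bandwidth $1/D$ lowers the MISE by exactly $1/(\pi nD)$. They also computed the MISE for the standard normal distribution, where the best gain is asymptotically the same expression with $D=\sqrt{\log n}$, the frequency at which $\varphi_f$ falls to the noise level $n^{-1/2}$. This raises the question of how much can be gained, by any method, over nonparametric classes of distributions resembling the normal.

In this paper we answer that question, and the answer is not given by the sinc kernel. Section \ref{sec:main} shows that the optimal gain is asymptotically $1/(\pi nD_n)$, and that the minimax MISE for the density is asymptotically $D_n/(\pi n)$, where $D_n$ depends on the tails as well as on the smoothness. For normal mixtures $D_n$ has a closed form. It is a fraction of $\sqrt{\log n}$ for sub-Gaussian mixing distributions, and it equals $\sqrt{\log n/\log\log n}$ for compactly supported ones. If we only assume that $f$ and $\varphi_f$ have Gaussian decay, then $D_n$ is determined by an obstacle problem in the complex plane. The reason is the same in both cases: between $D_n$ and $\sqrt{\log n}$ the characteristic function is too large to be discarded, but it can be estimated far more accurately than $\varphi_n$ does. Section \ref{sec:examples} contains two examples and Section \ref{sec:proofs} the proofs.

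The closest earlier results on normal mixtures concern rates. \citet{Kim14} and \citet{KG22} showed that the minimax MISE over all normal location mixtures on the line has order $\sqrt{\log n}/n$. Bounds in Hellinger distance under tail conditions appear in those papers and in \citet{GV01} and \citet{PW21}. To our knowledge, the constants found here, the MISE rate for light mixing tails and the resulting inefficiency of kernel estimators are new. Several of our tools are borrowed. Hermite series estimators go back to \citet{Sch67}; see also \citet{BCG19}. Hermite expansions and Mehler's formula were used for lower bounds by \citet{Kim14} and \citet{PW21}, and moment methods for normal mixtures by \citet{WY20}. The combination of subharmonic envelopes with $\bar\partial$-estimates is familiar from the study of weighted polynomials \citep{ST97,Ber09}.

\section{Main results}\label{sec:main}

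Let $\gamma$ and $\Phi$ be the standard normal density and distribution function, and write $\Pn g=n^{-1}\sum_jg(X_j)$. An estimator $\hat\varphi(t)$ of $\varphi_f(t)$, defined for $t>0$ and extended by conjugation, gives estimators $\hat f$ and $\hat F$: take $\hat f$ and $\hat F-\Phi$ to be the inverse Fourier transforms of $\hat\varphi$ and $(\hat\varphi-\varphi_\gamma)/(-it)$. Every estimator of $f$ or of $F$ with finite loss arises in this way, and by Parseval's identity
\begin{equation}\label{eq:pars}
\int(\hat f-f)^2=\frac1\pi\int_0^\infty|\hat\varphi-\varphi_f|^2dt,\qquad
\int(\hat F-F)^2=\frac1\pi\int_0^\infty|\hat\varphi-\varphi_f|^2\,\frac{dt}{t^2}.
\end{equation}
We have $\E|\varphi_n-\varphi_f|^2=(1-|\varphi_f|^2)/n$ and, as shown by \citet{CMT14},
\begin{equation}\label{eq:psi}
\psi(F)=\frac1\pi\int_0^\infty\{1-|\varphi_f(t)|^2\}\frac{dt}{t^2}.
\end{equation}

For a class $\cF$ of densities, define the optimal guaranteed gain over $F_n$ and the minimax risk for the density by
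$$G_n(\cF)=\sup_{\hat F}\inf_{f\in\cF}\Big\{\frac{\psi(F)}n-\E\int(\hat F-F)^2\Big\},\qquad
R_n(\cF)=\inf_{\hat f}\sup_{f\in\cF}\E\int(\hat f-f)^2,$$
where $\hat F$ and $\hat f$ range over all estimators. By analogy with the band-limited case, we say that $\cF$ has \emph{effective cutoff} $D_n$ if, as $n\to\infty$,
\begin{equation}\label{eq:cutoff}
G_n(\cF)\sim\frac1{\pi nD_n}\qquad\text{and}\qquad R_n(\cF)\sim\frac{D_n}{\pi n}.
\end{equation}
The classes below are written for a known scale, normalized to one. Multiplying the observations by $\sigma$ divides $D_n$ by $\sigma$.

\subsection{Normal mixtures}

For $0<\alpha<\infty$, $s>0$ and $L>1$, let $\cM_\alpha(s,L)$ be the class of densities
$$f(x)=\int\gamma(x-\mu)dQ(\mu),\qquad\text{where}\quad\int\exp\big(\tfrac12|\mu/s|^\alpha\big)dQ(\mu)\leq L$$
and $Q$ is a probability measure. For $\alpha=\infty$ we require instead that $Q$ be supported in $[-s,s]$.

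\begin{theorem}\label{thm:mix}
The class $\cM_\alpha(s,L)$ has effective cutoff $D_n$ given by
$$D_n^2=\begin{cases}
\log n,&0<\alpha<2,\\[1ex]
\dfrac{\tanh\theta}{\theta}\,\log n,&\alpha=2,\\[2ex]
\dfrac1{1-2/\alpha}\,\dfrac{\log n}{\log\log n},&2<\alpha\leq\infty,
\end{cases}$$
where $\theta>0$ is defined by $\cosh\theta=1+s^{-2}$.
\end{theorem}

\begin{remark}\label{rem:kernel}
If only kernel estimators are allowed, with any nonrandom kernel and bandwidth depending on $n$, then (\ref{eq:cutoff}) holds with $D_n=\sqrt{\log n}$ for every class in this paper. Indeed, with $v=(1-|\varphi_f|^2)/n$, any multiplier $\lambda$ satisfies
$$\E|\lambda\varphi_n-\varphi_f|^2=|\lambda|^2v+|1-\lambda|^2|\varphi_f|^2\geq v\,|\varphi_f|^2/(v+|\varphi_f|^2).$$
For $f=\gamma$ and $t\leq(1-\ep)\sqrt{\log n}$ this is at least $(1-n^{-\ep})v$, so (\ref{eq:pars}) and (\ref{eq:psi}) show that no kernel does better. The sinc kernel with $h=(\log n)^{-1/2}$ attains both values uniformly, because $|\varphi_f(t)|\leq Le^{-t^2/2}$. Hence kernel estimators are asymptotically optimal over $\cM_\alpha(s,L)$ if and only if $\alpha<2$. For $\alpha>2$ they obtain a vanishing fraction of the possible gain over $F_n$, and they miss the optimal rate for the density.
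\end{remark}

\begin{remark}\label{rem:hermite}
The optimal estimators are explicit. For $\alpha=2$ put $a=1/(1+s^2)$ and $\omega=\frac12\tanh\theta$, and let $e_j(x)=\omega^{1/4}{\sf h}_j(\omega^{1/2}x)$, where ${\sf h}_j$ are the orthonormal Hermite functions. The proof shows that the weighted Hermite series
\begin{equation}\label{eq:herm}
\hat f(x)=e^{-ax^2/4}\sum_{j=0}^{m}\Pn\big\{e^{aX^2/4}e_j(X)\big\}\,e_j(x),\qquad m=\lceil\theta^{-1}\log n\rceil,
\end{equation}
is asymptotically minimax. For the distribution function, use $\varphi_n$ up to frequency $(1+\ep)D_n$ and the Fourier transform of (\ref{eq:herm}) beyond it, and let $\ep$ decrease slowly to zero. For $\alpha>2$ the same splicing solves both problems, with (\ref{eq:herm}) replaced by the Gram--Charlier series
\begin{equation}\label{eq:GC}
\hat f(x)=\gamma(x)\sum_{j<m}\frac{\Pn\He_j}{j!}\,\He_j(x),\qquad m=\lfloor(1+\ep)D_n^2\rfloor,
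\end{equation}
where $\He_j$ are the monic polynomials orthogonal with respect to $\gamma$.
\end{remark}

\begin{remark}
All our lower bounds use only densities whose $L_1$ distance from $\gamma$ tends to zero. The results are therefore unchanged if each class is intersected with a fixed $L_1$ neighbourhood of the standard normal density.
\end{remark}

\subsection{Densities with Gaussian decay in space and frequency}

The inefficiency of kernel estimators does not depend on the mixture structure. For $a>0$ and $L>1$ consider the class of densities
$$\cH(a,L)=\big\{f\colon f(x)\leq Le^{-ax^2/2}\text{ and }|\varphi_f(t)|\leq Le^{-t^2/2}\text{ for all }x,t\big\}.$$
By the uncertainty principle of \citet{Har33}, it is empty for $a>1$ and contains only $\gamma$ for $a=1$. So let $0<a<1$, and write $z=x+iy$. Denote by $\cU_a$ the set of subharmonic functions $u$ on $\mathbb C$ such that, for all real $x$ and $y$,
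\begin{equation}\label{eq:obst}
u(x+iy)\leq\frac{1+y^2}2\qquad\text{and}\qquad u(x)\leq V(x):=\min\Big\{-\frac{ax^2}4,\ \frac{1-ax^2}2\Big\}.
\end{equation}
Let $u_a$ be the pointwise supremum of $\cU_a$.

\begin{theorem}\label{thm:hardy}
The limit $\Omega(a)=\lim_{y\downarrow0}u_a(iy)/y$ exists, and $\cH(a,L)$ has effective cutoff $D_n=\Omega(a)\sqrt{\log n}$. Moreover, with $\cosh\theta=1/(1-a)$,
$$\frac{\tanh\theta}\theta\leq\Omega(a)^2\leq1-\frac a3,$$
and $\Omega(a)\to0$ as $a\to1$.
\end{theorem}

Thus any Gaussian bound on the tails, however weak, makes all kernel estimators inefficient, and their efficiency $\Omega(a)$ tends to zero at the limit set by the uncertainty principle. We do not have a closed form for $\Omega(a)$.

\subsection{Adaptation to the tails}

The estimators above depend on the tail parameters. The last result removes this dependence at no asymptotic cost.

\begin{theorem}\label{thm:adapt}
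There are estimators $\hat F$ and $\hat f$, not depending on $\alpha$, $s$, $a$ or $L$, such that for every class $\cF$ in Theorems \ref{thm:mix} and \ref{thm:hardy}, with effective cutoff $D_n$,
$$\inf_{f\in\cF}\Big\{\frac{\psi(F)}n-\E\int(\hat F-F)^2\Big\}\sim\frac1{\pi nD_n},\qquad
\sup_{f\in\cF}\E\int(\hat f-f)^2\sim\frac{D_n}{\pi n}.$$
\end{theorem}

\section{Numerical examples}\label{sec:examples}

\subsection{Example 1}

For sub-Gaussian mixing distributions, Theorem \ref{thm:mix} and Remark \ref{rem:kernel} show that the best kernel estimator has asymptotic efficiency $(\theta^{-1}\tanh\theta)^{1/2}$ in both problems. Some values follow.
\begin{center}
\begin{tabular}{lcccc}
\hline
$s$&2&1&0.5&0.1\\
\hline
Minimax MISE for $f$, relative to the best kernel&0.93&0.81&0.65&0.43\\
Optimal gain over $F_n$, relative to the best kernel&1.07&1.23&1.53&2.30\\
\hline
\end{tabular}
\end{center}
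These are limits. Since the large parameter is $\log n$, they need not be accurate at moderate sample sizes.

\subsection{Example 2}

At $f=\gamma$ the mechanism can be seen in an exact calculation. The Gram--Charlier estimator (\ref{eq:GC}) with any $m\geq1$ is then unbiased. If $Z_t$ is a Poisson variable with mean $t^2$, its Fourier transform has variance $n^{-1}\Pr(1\leq Z_t<m)$, whereas $\varphi_n(t)$ has variance $n^{-1}\Pr(Z_t\geq1)$. So the noise disappears beyond frequency $\sqrt m$ while the signal is kept. Since $\Pr(Z_t\geq m)$ is the gamma distribution function with shape $m$ evaluated at $t^2$, (\ref{eq:pars}) and (\ref{eq:psi}) give the exact gain over $F_n$ as
$$\frac1{\pi n}\int_0^\infty\Pr(Z_t\geq m)\frac{dt}{t^2}=\frac{\Gamma(m-\frac12)}{\pi n\,\Gamma(m)},$$
which is asymptotic to $1/(\pi n\sqrt m)$ for large $m$. The MISE relative to $F_n$ is $0.625$ for $m=3$ and about $0.727$ for $m=5$, for every $n$.

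\section{Proofs}\label{sec:proofs}

Throughout, $N=\log n$, $n$ is large and $0<\ep<1$. The positive constants $C$ and $c$ may depend on the class and on $\ep$, but not on $n$, $f$ or $t$. Each of our classes $\cF$ is convex, has uniformly bounded second moments, and satisfies $|\varphi_f(t)|\leq Le^{-t^2/2}$.

The first lemma reduces both estimation problems to two conditions on a sequence $T=T_n\to\infty$.

\begin{itemize}
\item[(U)] There are estimators $\tilde\varphi$ with $\sup_{f\in\cF}\E\int_T^\infty|\tilde\varphi-\varphi_f|^2dt=o(T/n)$.
\item[(L)] For each large $n$ there are a positive density $p$ and complex integrable functions $g_t$, $0<t\leq T$, such that
\begin{itemize}
\item[(L1)] $\int|g_t(x)-e^{itx}\gamma(x)|^2/p(x)\,dx\leq T^{-20}$;
\item[(L2)] if $\lambda\in\mathbb C$, $|\lambda|\leq T^{20}n^{-1/2}$ and $r=T^{-10}p+\Re(\lambda g_t)$, then $(1-\int r)\gamma+r\in\cF$.
\end{itemize}
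\end{itemize}

\begin{lemma}\label{lem:red}
Under {\rm (U)}, the estimator $\hat\varphi$ equal to $\varphi_n$ on $(0,T]$ and to $\tilde\varphi$ on $(T,\infty)$ shows that
$$G_n(\cF)\geq\frac{1+o(1)}{\pi nT}\qquad\text{and}\qquad R_n(\cF)\leq\frac{\{1+o(1)\}T}{\pi n}.$$
Under {\rm (L)}, the two reverse inequalities hold.
\end{lemma}

\begin{proof}
Under (U), the bound for $R_n$ is immediate from (\ref{eq:pars}). By (\ref{eq:pars}) and (\ref{eq:psi}), the gain is at least $(\pi n)^{-1}\int_T^\infty(1-|\varphi_f|^2)t^{-2}dt-o(1/(nT))$ uniformly over $\cF$, which gives the bound for $G_n$.

Now assume (L). Put $f_0=(1-T^{-10})\gamma+T^{-10}p$ and $\|g\|_0^2=\int|g|^2/f_0$, so that $\int|g|\leq\|g\|_0$. Let $\tilde g_t=g_t-\gamma\int g_t$. By (L1), $\|g_t-e^{itx}\gamma\|_0\leq T^{-5}$, and hence
\begin{equation}\label{eq:close}
\|\tilde g_t-\{e^{itx}-\varphi_\gamma(t)\}\gamma\|_0\leq3T^{-5}.
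\end{equation}
Condition (L2) says that $f_0+\Re(\lambda\tilde g_t)\in\cF$ for $|\lambda|\leq T^{20}n^{-1/2}$.

Let $J=\lceil T^6\rceil$, and let $q_1,\dots,q_{2J}$ be the real and imaginary parts of $\tilde g_t$ for $t=T/J,2T/J,\dots,T$. Define
$$f_\beta=f_0+\sum_{j=1}^{2J}\beta_jq_j,\qquad|\beta_j|\leq\delta:=T^3n^{-1/2}.$$
As $T^{10}\sum|\beta_j|\leq T^{20}n^{-1/2}$, convexity shows that $f^*=f_0+T^{10}\sum\beta_jq_j$ belongs to $\cF$. Since $f_\beta=(1-T^{-10})f_0+T^{-10}f^*$, we obtain
\begin{equation}\label{eq:fbeta}
f_\beta\in\cF,\qquad f_\beta\geq(1-T^{-10})f_0,\qquad\int|f_\beta-\gamma|\leq4T^{-10}.
\end{equation}
Give the $\beta_j$ independent priors with density $\delta^{-1}\cos^2\{\pi\beta_j/(2\delta)\}$, whose Fisher information is $\pi^2nT^{-6}$. Write $\bar\E$ for the expectation over both $\beta$ and the sample.

Fix $0<t\leq T$. Let $\xi(x)=\cos(tx)$, let $v$ be the variance of $\xi$ under $\gamma$, and let $q_j$ be the real part of $\tilde g_{t'}$ for a grid point $t'$ with $|t-t'|\leq T^{-5}$. By (\ref{eq:close}), $\|q_j-(\xi-\int\xi\gamma)\gamma\|_0=O(T^{-5})$. Together with (\ref{eq:fbeta}), this gives
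$$\int\xi q_j=v+O(T^{-5}),\qquad\int q_j^2/f_\beta\leq v+O(T^{-5}).$$
The van Trees inequality \citep{GL95}, applied to the coordinate $\beta_j$ with the others held fixed, bounds the Bayes risk of any estimator of $\int\xi f_\beta$ from below by
$$\frac{(\int\xi q_j)^2}{n\sup_\beta\int q_j^2/f_\beta+\pi^2nT^{-6}}\geq\frac{v-CT^{-5}}n.$$
The same argument applies to $\sin(tx)$. Adding the two bounds, every estimator satisfies
\begin{equation}\label{eq:freq}
n\,\bar\E|\hat\varphi(t)-\varphi_{f_\beta}(t)|^2\geq1-e^{-t^2}-CT^{-5},\qquad0<t\leq T.
\end{equation}
Integration gives $\pi nR_n(\cF)\geq T-O(1)$. Finally, (\ref{eq:psi}), (\ref{eq:fbeta}) and the inequality $1-|\varphi_f(t)|^2\leq t^2\Var X_1$ yield
$$\pi\psi(F_\beta)\leq CT^{-2}+\int_{T^{-2}}^T(1-e^{-t^2}+CT^{-10})\frac{dt}{t^2}+\frac1T.$$
Subtracting the integral of (\ref{eq:freq}) against $t^{-2}dt$ over $[T^{-2},T]$, we find $\pi nG_n(\cF)\leq T^{-1}+O(T^{-2})$.
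\end{proof}

To identify an effective cutoff $D_n$ it is therefore enough to verify, for each $\ep$, condition (U) with $T=(1+\ep)D_n$ and condition (L) with $T=(1-\ep)D_n$.

\begin{proof}[Proof of Theorem \ref{thm:mix}]
We shall take $p=\gamma*Q_1$ and $g_t=\gamma*\Delta_t$. Here $Q_1$ is a probability measure with $\int\exp(\frac12|\mu/s|^\alpha)dQ_1\leq C$, or with support in $[-s,s]$ if $\alpha=\infty$, and
\begin{equation}\label{eq:dom}
|\Delta_t(\mu)|\,d\mu\leq n^{1/2-c}\,dQ_1(\mu).
\end{equation}
This implies (L2). Indeed, $r$ is then the convolution of $\gamma$ with a measure lying between $0$ and $2T^{-10}Q_1$, the density $\gamma$ has its mixing distribution concentrated at zero, and $L>1$.

\smallskip
\emph{The case $\alpha=2$: two identities.} Use the notation of Remark \ref{rem:hermite}, so that $D_n^2=2\omega N/\theta$. Mehler's formula reads
$$\sum_{j\geq0}e^{-j\theta/2}{\sf h}_j(x){\sf h}_j(y)=\frac1{\sqrt{\pi(1-e^{-\theta})}}\exp\Big\{-\frac{x^2+y^2}{2\tanh(\theta/2)}+\frac{xy}{\sinh(\theta/2)}\Big\}.$$
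Put $\omega_*=(1+s^{-2})\tanh(\theta/2)$ and $e_j^*(\mu)=\omega_*^{1/4}{\sf h}_j(\omega_*^{1/2}\mu)$. From $(1-a/2)(1+s^{-2})=\cosh^2(\theta/2)$ we get $\omega=(1-a/2)\tanh(\theta/2)$ and $\omega\omega_*=\sinh^2(\theta/2)$. Therefore, for a constant $C_0>0$,
\begin{equation}\label{eq:svd}
e^{ax^2/4}\gamma(x-\mu)e^{-\mu^2/(2s^2)}=C_0\sum_{j\geq0}e^{-j\theta/2}e_j(x)e_j^*(\mu).
\end{equation}
The Hermite functions are uniformly bounded, so their three-term recurrence gives $(1+\mu^2)|e_j^*(\mu)|\leq C(1+j)$.

Next, $e_j$ is an eigenfunction of $H=-d^2/dx^2+\omega^2x^2$ with eigenvalue $\omega(2j+1)$. For a Schwartz function $\chi$ we have $(H-t^2)(e^{itx}\chi)=e^{itx}(H\chi-2it\chi')$. Iterating $l$ times, the coefficients $d_j(t)=\int e^{itx}\chi e_j$ satisfy
\begin{equation}\label{eq:loc}
\sum_{j\geq0}|\omega(2j+1)-t^2|^{2l}|d_j(t)|^2\leq C_{l,\chi}(1+t)^{2l},\qquad t\geq0.
\end{equation}
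Let $\Pi_m$ denote the orthogonal projection on the span of $e_0,\dots,e_m$.

\smallskip
\emph{The case $\alpha=2$: condition {\rm (U)}.} Every $f\in\cM_2(s,L)$ satisfies
\begin{equation}\label{eq:tail}
f(x)\leq L\sup_\mu\gamma(x-\mu)e^{-\mu^2/(2s^2)}\leq Le^{-ax^2/2}.
\end{equation}
Integrating (\ref{eq:svd}) against $e^{\mu^2/(2s^2)}dQ$ shows that the $j$th coefficient of $e^{ax^2/4}f$ is $O(e^{-j\theta/2})$. Hence the estimator (\ref{eq:herm}) has integrated squared bias $O(e^{-m\theta})=O(1/n)$. With $\chi=e^{-ax^2/4}$, its Fourier transform is
$$\tilde\varphi(t)=\Pn\{\chi^{-1}\Pi_m(e^{itx}\chi)\},$$
and by (\ref{eq:tail}) this has variance at most $Ln^{-1}\sum_{j\leq m}|d_j(t)|^2$. If $t\geq(1+\ep)D_n$ and $j\leq m$, then $t^2-\omega(2j+1)\geq ct^2$. So (\ref{eq:loc}) with $l=1$ bounds the variance by $C/(nt^2)$, and (U) follows.

The variance of $\tilde\varphi(t)$ is also $O(1/n)$ for all $t$. For $t\leq(1-\ep)D_n$, the variance of $\tilde\varphi(t)-\varphi_n(t)$ is at most $Ln^{-1}\sum_{j>m}|d_j(t)|^2=o(1/n)$, again by (\ref{eq:loc}). Thus (\ref{eq:herm}) itself has MISE at most $\{1+o(1)\}D_n/(\pi n)$, as stated in Remark \ref{rem:hermite}.

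\smallskip
\emph{The case $\alpha=2$: condition {\rm (L)}.} Let $T=(1-\ep)D_n$, and now take $m=\lfloor(1-\ep)N/\theta\rfloor$ and $\chi=e^{ax^2/4}\gamma$. Define $g_t=e^{-ax^2/4}\Pi_m(e^{itx}\chi)$. Let $Q_1$ have density proportional to $e^{-\mu^2/(2s^2)}/(1+\mu^2)$. Completing the square and using Jensen's inequality gives $p(x)\geq ce^{-ax^2/2}/(1+x^2)$.

For $j>m$ and $t\leq T$ we have $\omega(2j+1)-t^2\geq\ep\omega(2j+1)\geq\ep T^2$. Since $\omega^2x^2\leq H$ as quadratic forms, (\ref{eq:loc}) yields
$$\int\frac{|g_t-e^{itx}\gamma|^2}p\leq C\int(1+x^2)\Big|\sum_{j>m}d_j(t)e_j\Big|^2\leq C\sum_{j>m}(2j+1)|d_j(t)|^2\leq C_lT^{2-2l}.$$
Taking $l=12$ proves (L1). By (\ref{eq:svd}), $g_t=\gamma*\Delta_t$ with
$$\Delta_t(\mu)=C_0^{-1}e^{-\mu^2/(2s^2)}\sum_{j\leq m}e^{j\theta/2}d_j(t)e_j^*(\mu).$$
The modulus of this function is at most $Cm^2n^{(1-\ep)/2}$ times the density of $Q_1$, which proves (\ref{eq:dom}).

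\smallskip
\emph{The case $\alpha<2$.} Condition (U) holds with $\tilde\varphi=0$. For (L), use the preceding construction with an arbitrary $s'$ in place of $s$. Its measure $Q_1$ has the required exponential moment for every $s'$, and $\theta^{-1}\tanh\theta\to1$ as $s'\to\infty$.

\smallskip
\emph{The case $\alpha>2$: condition {\rm (U)}.} Put $\nu=1-2/\alpha$. If $m\sim\kappa D_n^2$ for a constant $\kappa>0$, then
\begin{equation}\label{eq:mm}
m^{\nu m}=n^{\kappa+o(1)}\qquad\text{and}\qquad C^m=n^{o(1)}.
\end{equation}
Let $P_t=e^{-t^2/2}\sum_{j<m}(it)^j\He_j/j!$, the truncated Hermite expansion of $e^{itx}$. With $Z_t$ a Poisson variable of mean $t^2$, orthogonality gives
\begin{equation}\label{eq:poi}
\int|P_t|^2\gamma=\Pr(Z_t<m),\qquad\int|e^{itx}-P_t|^2\gamma=\Pr(Z_t\geq m).
\end{equation}

Take $m=\lfloor(1+\ep)D_n^2\rfloor$ and $\tilde\varphi(t)=\Pn P_t$, the Fourier transform of (\ref{eq:GC}). We have $\int\He_jf=\int\mu^jdQ$ and $\int|\mu|^mdQ\leq C^mm^{m/\alpha}$. By Taylor's formula for $e^{it\mu}$, the bias of $\tilde\varphi(t)$ is at most $e^{-t^2/2}t^mC^mm^{m/\alpha}/m!$ in modulus. By Stirling's formula and (\ref{eq:mm}), its square has integral at most $C^mm^{-\nu m}=n^{-1-\ep+o(1)}$.

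For the variance we use hypercontractivity \citep[Chapter 5]{Jan97}: if $P$ is a polynomial of degree at most $m$ and $\rho\geq1$, then $\|P\|_{L_{2\rho}(\gamma)}^2\leq(2\rho-1)^m\|P\|^2_{L_2(\gamma)}$. For $\rho>1$ with conjugate exponent $\rho'$, Minkowski's inequality gives
$$\|f/\gamma\|_{L_{\rho'}(\gamma)}\leq\int e^{(\rho'-1)\mu^2/2}dQ\leq C_\rho.$$
If $t\geq(1+\ep)D_n$, then $t^2\geq(1+\ep)m$ and $\Pr(Z_t<m)\leq e^{-ct^2}$. H\"older's inequality and (\ref{eq:poi}) now give
$$\int|P_t|^2f\leq C_\rho(2\rho-1)^me^{-ct^2}\leq C_\rho e^{-ct^2/2}$$
for $\rho$ close enough to one. This proves (U).

\smallskip
\emph{The case $\alpha>2$: condition {\rm (L)}.} Let $T=(1-\ep)D_n$, $m=\lceil(1-\ep)D_n^2\rceil$ and $M=sm^{1/\alpha}$. Let $\Delta_t$ vanish outside $[-M,M]$, and coincide on this interval with the polynomial of degree less than $2m$ for which
$$\int\mu^j\Delta_t(\mu)d\mu=\begin{cases}e^{-t^2/2}(it)^j,&0\leq j<m,\\0,&m\leq j<2m.\end{cases}$$
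Each orthonormal Legendre polynomial of degree less than $2m$ has coefficients with absolute sum at most $C^m$. Expanding $\Delta_t$ in these polynomials of $\mu/M$, and using $t\leq\sqrt m$, we obtain
$$\sup|\Delta_t|\leq C^m(\sqrt m/M)^m\leq C^mm^{\nu m/2}=n^{(1-\ep)/2+o(1)}.$$
Let $Q_1$ put mass $1-e^{-m}$ at zero and spread mass $e^{-m}$ uniformly on $[-M,M]$. For $\alpha<\infty$ its exponential moment is at most $2$, and for $\alpha=\infty$ it is supported in $[-s,s]$. By (\ref{eq:mm}), condition (\ref{eq:dom}) holds.

From $\gamma(x-\mu)=\gamma(x)\sum_j\mu^j\He_j(x)/j!$ and $M^2/m=s^2m^{-\nu}$ we get
$$\int|g_t/\gamma-P_t|^2\gamma=\sum_{j\geq2m}\frac{|\int\mu^j\Delta_t|^2}{j!}\leq C^mm^{\nu m}\sum_{j\geq2m}\Big(\frac{eM^2}j\Big)^j\leq C^mm^{-\nu m}.$$
Also $t^2\leq(1-\ep)m$, so $\Pr(Z_t\geq m)\leq e^{-cm}$. Since $p\geq\gamma/2$, these bounds and (\ref{eq:poi}) prove (L1).
\end{proof}

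For Theorem \ref{thm:hardy} we need some properties of the envelope $u_a$. The standard facts about subharmonic functions used below can be found in \citet{Ran95}.

\begin{lemma}\label{lem:pot}
The function $u_a$ belongs to $\cU_a$, and $u_a(\bar z)=u_a(z)\geq-\frac a2\Re z^2$. Furthermore:
\begin{itemize}
\item[\rm (i)] For each $\delta>0$ there is $y_0>0$ such that $u_a(x+iy)\leq V(x)+\delta(1+x^2)$ for all $x$ and all $|y|\leq y_0$.
\item[\rm (ii)] The limit $\Omega=\Omega(a)$ exists, is nonnegative, and as $z\to0$,
$$-\tfrac a2\Re z^2+\{\Omega-o(1)\}|y|\leq u_a(z)\leq\{\Omega+o(1)\}|y|.$$
\item[\rm (iii)] $\Omega(a)^2\leq1-a/3$, and $\Omega(a)\to0$ as $a\to1$.
\item[\rm (iv)] If $0<a'<a$, then $\Omega(a')\leq\Omega(a)(1-a')/(1-a)$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\cU_a$ is invariant under $z\mapsto\bar z$ and contains $-\frac a2\Re z^2$. Each $u\in\cU_a$ is at most one in the strip $0\leq y\leq1$. Hence, inside the strip,
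$$u(x+iy)\leq y+\int V(x+w)K_y(w)dw,$$
where $K_y$ is the Poisson kernel of its lower edge. This kernel has mass $1-y$, and its first two absolute moments tend to zero with $y$. As $|V(x+w)-V(x)|\leq|xw|+w^2$, the bound (i) holds uniformly over $\cU_a$. The upper semicontinuous regularization of $u_a$ is subharmonic, and by this bound it satisfies (\ref{eq:obst}). So it equals $u_a$, and $u_a\in\cU_a$.

By (i), $u_a<1/2$ on a disc $|z|\leq2\varrho$. A Poisson modification of $u_a$ inside the upper half of this disc stays in $\cU_a$, so $u_a$ is harmonic there. It is bounded, and its boundary function $b$ on the real axis satisfies $-aw^2/2\leq b(w)\leq0$ almost everywhere. By the reflection principle,
$$\frac{u_a(z)}y=\frac1\pi\int_{-\varrho}^{\varrho}\frac{b(w)}{|z-w|^2}dw+S(z),\qquad y>0,$$
with $S$ continuous at zero. Dominated convergence shows that the limit along the imaginary axis exists and equals $\Omega=\pi^{-1}\int_{-\varrho}^\varrho b(w)w^{-2}dw+S(0)$. Since $b\leq0$, Fatou's lemma gives $\limsup_{z\to0}u_a(z)/y\leq\Omega$. The function $u_a+\frac a2\Re z^2$ is nonnegative and has the same derivative at zero along the imaginary axis. The same representation and Fatou's lemma, applied to it, give the other half of (ii).

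For (iii), fix $d>0$. The polynomial
$$U(z)=\frac{(1+d^2)y}{2d}-\frac a4\Big\{x^2\Big(1-\frac yd\Big)-y^2+\frac{y^3}{3d}+\frac{2dy}3\Big\}$$
is harmonic, equals $-ax^2/4$ for $y=0$, and equals $(1+d^2)/2$ for $y=d$. By the Phragm\'en--Lindel\"of principle, $u_a\leq U$ between these lines. Hence $\Omega\leq\{d^{-1}+d(1-a/3)\}/2$, whose minimum over $d$ is $(1-a/3)^{1/2}$.

The same principle, in the four sectors where $\sqrt a|x|>\sqrt{1-a}|y|>0$, gives
$$u_a(z)\leq\tfrac12\big\{1+y^2-(\sqrt a|x|-\sqrt{1-a}|y|)_+^2\big\}.$$
Indeed, the right-hand side is harmonic in these sectors, and each has opening less than $\pi/2$. Fix $0<\varrho<1<R$. For $a$ close enough to one, it follows that $u_a+\frac12\Re z^2$ is at most one on $|z|\leq R$. It is also at most $\varrho^2/2$ on $[-\varrho,\varrho]$. In the disc $|z|<R$ slit along this segment, the harmonic measure of the circle tends to zero uniformly on $|z|\leq\varrho$ as $R\to\infty$. Choosing $R$ large, we get $u_a\leq3\varrho^2/2$ on $|z|\leq\varrho$. As $u_a\leq0$ on the real axis, comparison with the harmonic measure of the semicircle gives $\Omega\leq(3\varrho^2/2)\cdot4/(\pi\varrho)<2\varrho$. This proves (iii).

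Finally, if $1-\ep=(1-a)/(1-a')$, then $(1-\ep)u_{a'}-\frac\ep2\Re z^2\in\cU_a$, which proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hardy}]
We verify (U) for $T=\tau\sqrt N$ with any $\tau>\Omega$, and (L) with any $0<\tau<\Omega$. Constants may now depend on $\tau$.

\smallskip
\emph{Condition {\rm (U)}.} Use Lemma \ref{lem:pot}(ii) for small $|x|$ and Lemma \ref{lem:pot}(i) for the remaining $x$. They show that for all sufficiently small $y_1>0$ there is $c>0$ such that
\begin{equation}\label{eq:line}
u_a(x+iy_1)\leq\tau y_1-c(1+x^2)\qquad\text{for all }x.
\end{equation}
Fix such a pair, with $y_1$ so small that also $u_a(x+iy)\leq1-ax^2/8$ for $0\leq y\leq y_1$. For continuous integrable complex functions $g$ define
$$\|g\|_A=\sup_x|g(x)|e^{ax^2/2}+\sup_t|\varphi_g(t)|e^{t^2/2},\qquad\|g\|_B^2=\int|g|^2e^{ax^2/2}.$$
Suppose that $g\neq0$, $\|g\|_A\leq\sqrt n$ and $\|g\|_B\leq1$. By Fourier inversion, $g$ is entire and $|g(x+iy)|\leq\sqrt n\,e^{y^2/2}$.

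Put $\delta=c/2$ and $g_1(z)=g(z)e^{az^2/4}$. We claim that $|g_1(x)|\leq n^\delta$ for all real $x$. For $x^2\geq2N/a$ this follows from $\|g\|_A\leq\sqrt n$. For other $x$, we have $|g_1|\leq n^2$ on the disc of radius two about $x$, so $|g_1^{(l)}|\leq C_ln^2$ on $[x-1,x+1]$. Taylor's formula on $[x-h,x+h]$, the equivalence of norms on polynomials of degree less than $l$, and $\int|g_1|^2\leq1$ give
$$|g_1(x)|\leq C_l(h^{-1/2}+h^ln^2),\qquad0<h\leq1.$$
Taking $h=n^{-\delta}$ and $l>2/\delta$ proves the claim.

Consequently $N^{-1}\log|g(\sqrt Nz)|-\delta$ belongs to $\cU_a$, and so it is at most $u_a(z)$. Moving the line of integration to height $\sqrt Ny_1$ and using (\ref{eq:line}), we find for $t\geq T$ that
$$|\varphi_g(t)|\leq e^{-t\sqrt Ny_1}\int|g(x+i\sqrt Ny_1)|dx\leq Cn^{-c/2}.$$
By homogeneity, $|\varphi_g(t)|\leq n^{-c/3}(n^{-1/2}\|g\|_A+\|g\|_B)$ whenever $\|g\|_A<\infty$.

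We pass from this inequality to a linear estimator by duality, in the spirit of \citet{DL91}. The Hahn--Banach theorem splits the functional $g\mapsto\varphi_g(t)$ into two parts, each dominated by one term of the last bound. Thus there is a function $\xi_t$ with
$$\int|\xi_t|^2e^{-ax^2/2}\leq n^{-2c/3},\qquad\Big|\varphi_g(t)-\int\xi_tg\Big|\leq n^{-1/2-c/3}\|g\|_A.$$
The estimator $\Pn\xi_t$ of $\varphi_f(t)$ then has mean squared error $O(n^{-1-2c/3})$, uniformly over $\cH(a,L)$. Use it on a grid of mesh $1/n$ in $[T,N]$, extend it as a step function, and set $\tilde\varphi=0$ beyond $N$. The functions $\varphi_f$ are uniformly Lipschitz, so (U) follows.

\smallskip
\emph{Condition {\rm (L)}.} Choose $\ep$ and $\tau'$ with $\tau<\tau'<(1-\ep)\Omega$. Put $b=(1+a)/2$, $\kappa=\ep(1-a)/8$ and
$$u(z)=(1-\ep)u_a(z)-\tfrac12\ep b\,\Re z^2.$$
This function is subharmonic. By (\ref{eq:obst}) and Lemma \ref{lem:pot}, for each $\delta>0$ there is $y_0>0$ such that
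\begin{align}
u(z)&\leq(1+y^2)/2-\kappa(1+|z|^2)&&\text{for all }z,\label{eq:u1}\\
u(z)&\leq V(x)-\kappa x^2+\delta&&\text{for }|y|\leq y_0,\label{eq:u2}\\
u(z)&\geq-bx^2/2+\tau'|y|&&\text{for }z\text{ near zero}.\label{eq:u3}
\end{align}

For $0<t\leq T$ let $W(z)=\gamma(\sqrt Nz)e^{it\sqrt Nz}$, so that $N^{-1}\log|W|\leq(y^2-x^2)/2+\tau|y|$. By (\ref{eq:u3}) there are $\varrho,c>0$ such that $|W|\leq e^{Nu}$ for $|z|\leq2\varrho$, and $|W|\leq n^{-c}e^{Nu}$ for $\varrho\leq|z|\leq2\varrho$. Let $0\leq\zeta\leq1$ be a smooth function equal to one on $|z|\leq\varrho$ and supported in $|z|<2\varrho$.

We apply Theorem 4.4.2 of \citet{Hor90}. It states that if $\Psi$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-\Psi}dA<\infty$, where $dA$ is area measure, then $\bar\partial v=h$ has a solution with
$$\int|v|^2e^{-\Psi}(1+|z|^2)^{-2}dA\leq\int|h|^2e^{-\Psi}dA.$$
With $\Psi=2Nu$ and $h=W\bar\partial\zeta$, the right-hand side is $O(n^{-2c})$. The function $E=\zeta W-v$ is entire, and $\int|E|^2e^{-2Nu}(1+|z|^2)^{-2}dA\leq C$. Define $g_t(z)=E(z/\sqrt N)$.

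The mean value inequality on discs of radius $1/N$, together with (\ref{eq:u1}), gives
$$|E(z)|\leq CN(1+|z|^2)\exp\big\{N(1+y^2)/2-N\kappa(1+|z|^2)+C|z|\big\}.$$
Hence $|g_t(x+iy)|\leq n^{(1-\kappa)/2}e^{y^2/2-\kappa x^2/2}$. Moving the line of integration to height $t'$, we obtain
\begin{equation}\label{eq:gfour}
|\varphi_{g_t}(t')|\leq Cn^{(1-\kappa)/2}e^{-t'^2/2}\qquad\text{for all real }t'.
\end{equation}

Now apply the mean value inequality to the entire function $W-E=(1-\zeta)W+v$, on the disc of radius $1/N$ about a real point $x$. By (\ref{eq:u2}) with $\delta=c/2$, the contribution of $v$ is at most
$$CNn^{-c/2}(1+x^2)\exp\{NV(x)-N\kappa x^2+C|x|\}.$$
The contribution of $(1-\zeta)W$ vanishes for $|x|\leq\varrho/2$, and is otherwise at most $Ce^{-Nx^2/2+|x|}$. Since $-x^2/2\leq V(x)-4\kappa x^2$, there is $c'>0$ such that, in the original scale,
\begin{equation}\label{eq:greal}
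|g_t(x)-e^{itx}\gamma(x)|\leq n^{-c'}e^{-\kappa x^2/2}\min\{e^{-ax^2/4},\sqrt n\,e^{-ax^2/2}\}.
\end{equation}

Let $p$ be the centred normal density with variance $1/a$. The first term in the minimum in (\ref{eq:greal}) gives (L1). The second shows that the function $r$ in (L2) satisfies $0\leq r\leq2T^{-10}p$, and (\ref{eq:gfour}) shows that $|\varphi_r(t')|\leq o(1)e^{-t'^2/2}$ uniformly in $t'$. So $(1-\int r)\gamma+r$ is a density satisfying both constraints of $\cH(a,L)$, because $L>1$. This proves (L2).

\smallskip
It remains to bound $\Omega$ from below. By (\ref{eq:tail}), $\cM_2(s,L)\subset\cH(a,L)$ when $a=1/(1+s^2)$, that is, when $1+s^{-2}=1/(1-a)$. Comparing Theorem \ref{thm:mix} with the upper bound for $R_n(\cH(a,L))$ given by (U), we get $\Omega^2\geq\theta^{-1}\tanh\theta>0$. Lemmas \ref{lem:red} and \ref{lem:pot} complete the proof.
\end{proof}

The last proof uses linear aggregation, as in \citet{RT07}. It is restricted to high frequencies, so that splitting the sample does not consume the second-order gain.

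\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Enumerate the pairs formed by a class with rational parameters, allowing $\alpha=\infty$, and a rational $\ep$. Let $\hat\varphi^{(1)},\hat\varphi^{(2)},\dots$ be the corresponding estimators of Lemma \ref{lem:red}, with $T=(1+\ep)D_n$. Each class $\cF$ is contained in a listed class whose effective cutoff exceeds that of $\cF$ by a factor arbitrarily close to one. For mixtures this follows from Theorem \ref{thm:mix}, and for $\cH(a,L)$ from Lemma \ref{lem:pot}(iv).

Let $w(t)=t^{-2}$ for the estimation of $F$, and $w(t)=1$ for that of $f$. Put $n_2=\lfloor nN^{-1/5}\rfloor$, $J=\lfloor\log N\rfloor$ and $I=(N^{2/5},N]$. Compute $\hat\varphi^{(1)},\dots,\hat\varphi^{(J)}$ from the first $n-n_2$ observations, and let $\Pi$ be the orthogonal projection of $L_2(I,w\,dt)$ on their span. Let $\varphi^*$ be the empirical characteristic function of the other $n_2$ observations. Define $\hat\varphi$ as $\varphi_n$ on $(0,N^{2/5}]$, as $\Pi\varphi^*$ on $I$, and as zero beyond $N$.

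In the norm of $L_2(I,w\,dt)$,
$$\|\Pi\varphi^*-\varphi_f\|^2\leq\min_{j\leq J}\|\hat\varphi^{(j)}-\varphi_f\|^2+\|\Pi(\varphi^*-\varphi_f)\|^2.$$
For a fixed unit vector $e$, Parseval's identity gives
$$\E|\langle\varphi^*-\varphi_f,e\rangle|^2\leq2\pi\,n_2^{-1}\sup f\,\sup_Iw.$$
Conditioning on the first subsample, we get $\E\|\Pi(\varphi^*-\varphi_f)\|^2\leq CJn_2^{-1}\sup_Iw$. The frequencies beyond $N$ contribute $O(e^{-N^2})$.

Compare the resulting risk bound with that of Lemma \ref{lem:red} for a fixed listed class. For $w=1$ the added terms are $O(JN^{1/5}/n)=o(D_n/n)$, and using $n-n_2$ observations changes the main term by a factor $1+o(1)$. For $w=t^{-2}$ the added terms are $O(JN^{-3/5}/n)$, and using $n-n_2$ observations in the empirical characteristic function on $I$ costs $O(n_2n^{-2}N^{-2/5})=O(N^{-3/5}/n)$. Both are $o(1/(nD_n))$. Hence $\hat\varphi$ attains the bounds of Lemma \ref{lem:red} for every listed pair. The first paragraph, together with Theorems \ref{thm:mix} and \ref{thm:hardy}, now gives the result.
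\end{proof}

\end{document}
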